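# Triangular Fuzzy Partitions Are Asymptotically Order-Optimal Among Non-Expansive Approximators for Stochastic Lipschitz Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuzzy Q-iteration converges because its projection and approximation mappings are non-expansions in the infinity norm. We ask how much accuracy can be gained by using any other pair of non-expansions, linear or not, applied separately to each discrete action. We consider stochastic Lipschitz problems on a cube, with discount factor γ ≥ 1/2 and a Lipschitz constant of the dynamics below 1/γ. Once the numbers of parameters and actions are large, the worst-case error of triangular partitions can be improved by at most an absolute constant factor. For example, with 1-Lipschitz dynamics and rewards, n state variables and N parameters per action, the optimal error due to state approximation has order $\sqrt n\,N^{-1/n}(1-\gamma)^{-3/2}$. For fuzzy partitions of arbitrary shape, the same lower bound is proved on deterministic problems.**

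## I. Introduction

Dynamic programming on a continuous state space must compress the value function into finitely many parameters after every update. Fuzzy Q-iteration does this by sampling at the cores of a fuzzy partition and interpolating with the membership functions. Buşoniu, Ernst, De Schutter, and Babuška [1], [2] proved its consistency for Lipschitz problems. For 1-Lipschitz dynamics and triangular partitions, their bound on the error due to state approximation has order $N^{-1/n}(1-\gamma)^{-2}$ in fixed dimension. They proposed looking for approximators with fewer membership functions, and comparing different approximators.

The convergence proof uses only the fact that compression and reconstruction are non-expansions, as in [3], [4]. Many other architectures share this property, including nonlinear ones such as max-plus approximators [5]. Their parameters may depend on the entire function being compressed, so one might expect some of them to do much better than interpolation on a grid.

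Existing lower bounds do not exclude this. Query bounds [6], [7] restrict the number of model evaluations, which is unlimited here. Approximation bounds [8], [9] concern a single compression, and a single compression of the optimal Q-function costs only $O(N^{-1/n}(1-\gamma)^{-1})$. The error amplification example in [4] uses a chosen approximator. The closest precedent comes from numerical analysis, where monotone schemes have square-root error estimates caused by numerical diffusion [10], [11]. Tang and Teng [12] proved such an estimate sharp for monotone difference schemes for linear advection. That result assumes a uniform grid and a fixed stencil.

In this paper, we show that numerical diffusion is unavoidable for every non-expansive approximator with finitely many parameters. No linearity, locality, monotonicity, or grid is assumed. For large $N$ and stochastic Lipschitz problems, the resulting lower bound matches an improved upper bound for triangular partitions. The ratio of the two is independent of the dimension, the discount factor, and the Lipschitz constant.

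The upper bound adapts the idea of the known diffusion estimates, and the lower bounds are our contribution. The main proof combines an exchange argument, similar to the fooling sets of communication complexity [13], with doubling of variables [10].

Section II defines the problems. Section III defines the approximators and gives the upper bound. Section IV proves the main result, and Section V treats fuzzy partitions on deterministic problems. An example follows in Section VI, and open questions in Section VII.

## II. Lipschitz Control Problems

Let $X=[-1,1]^n$ and $U=[-1,1]^m$, and let $\|\cdot\|$ be the Euclidean norm. A *problem* consists of a reward $\rho(x,u)$ and Borel dynamics $x_{k+1}=f(x_k,u_k,\xi_k)\in X$, with independent and identically distributed disturbances $\xi_k$. It is *deterministic* if $f$ does not depend on $\xi$. The following is assumed throughout.

*Assumption 1:* The numbers $\gamma\in[1/2,1)$ and $L\in(0,1/\gamma)$ are fixed, and for every $\xi$,

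$$\|f(x,u,\xi)-f(x',u',\xi)\|\le L(\|x-x'\|+\|u-u'\|),$$
$$|\rho(x,u)-\rho(x',u')|\le \|x-x'\|+\|u-u'\|.$$

For deterministic problems, this is Assumption 3 of [1] with $\gamma\ge1/2$ and the reward normalized. The optimal Q-function is the bounded solution of

$$Q^*(x,u)=\rho(x,u)+\gamma\,\mathbb E\max_{u'}Q^*(f(x,u,\xi),u').$$

Define

$$H=\frac1{1-\gamma},\quad G=\frac1{1-\gamma L},\quad K=\min\{H,G\},\quad S=\frac{HG}{\sqrt K}=\max\{H,G\}\sqrt K .$$

Note that $H\ge2$, $K\ge1$, $L<2$, and $1+\gamma LG=G$. When $L=1$, $S=(1-\gamma)^{-3/2}$.

## III. Non-Expansive Q-iteration

Let $\mathcal B$ be the space of bounded Borel functions on $X$. A *scheme* consists of actions $U_0=\{u_1,\dots,u_M\}\subset U$, a projection $P:\mathcal B\to\mathbb R^N$, and an approximation mapping $F:\mathbb R^N\to\mathcal B$. It may depend on $\gamma$ and $L$, but is chosen before the problem. All schemes are required to satisfy the next assumption.

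*Assumption 2:* $P$ and $F$ are 1-Lipschitz in the infinity norms.

The scheme stores one vector $\theta_j$ per action and iterates, with exact expectations,

$$\theta_j\leftarrow P\Big(\rho(\cdot,u_j)+\gamma\,\mathbb E\max_{j'}[F\theta_{j'}](f(\cdot,u_j,\xi))\Big).$$

This is a contraction. Its fixed point defines $\widehat Q(\cdot,u)=F\theta_j$, where $u_j$ is nearest to $u$. The *error* is $\|\widehat Q-Q^*\|_\infty$.

Write $\Pi=FP$. If $f$ and $\rho$ do not depend on the action, then $Q^*(\cdot,u)=V^*$ and $\widehat Q(\cdot,u)=V$ for all $u$, where

$$V=\Pi W,\qquad W=\rho+\gamma\,\mathbb E\,V(f(\cdot,\xi)).\tag{1}$$

*Fuzzy Q-iteration* is the case $P_iW=W(x_i)$, $F\theta=\sum_i\theta_i\varphi_i$, with cores $x_i\in X$ and Borel membership functions $\varphi_i\ge0$ summing to one. A *triangular partition* uses multilinear interpolation on a product grid. A nonlinear example is

$$P_iW=\inf_x[W(x)-b_i(x)],\qquad F\theta=\max_i(\theta_i+b_i),$$

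with arbitrary $b_i\in\mathcal B$. Compositions of averages, maxima, minima, and medians also satisfy Assumption 2.

Let $\delta_x$ and $\delta_u$ be the covering radii of the cores in $X$ and of $U_0$ in $U$. For uniform triangular partitions, the proof in [1] bounds the error by $2HG(\delta_u+2^{n+1}\delta_x)$.

*Proposition 1 (Upper bound):* On every problem, fuzzy Q-iteration with a triangular partition has error at most $HG\delta_u+2S\delta_x$.

*Proof:* Multilinear weights satisfy $\sum_i\varphi_i(y)x_i=y$ and $\sum_i\varphi_i(y)\|x_i-y\|^2\le\delta_x^2$. Put $b=\delta_x\sqrt K/2$ and $p(t)=\sqrt{t^2+b^2}$. Jensen's inequality gives

$$\sum_i\varphi_i(y)p(\|x-x_i\|)\le\sqrt{\|x-y\|^2+\delta_x^2+b^2}\le p(\|x-y\|)+\frac{\delta_x^2}{2b}.\tag{2}$$

Let $\Phi=Gp+A$, where $A=HG[\delta_u+(1-L)_+b+\delta_x^2/(2b)]$. Start exact and fuzzy Q-iteration from zero. We show by induction that their iterates satisfy

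$$|Q_k(x,u)-\widehat Q_k(y,u_j)|\le\Phi(\|x-y\|)\quad\text{whenever }\|u-u_j\|\le\delta_u.$$

The inequality at step $k$ implies the same bound for the maxima over actions. Use the same disturbance in both updates, and put $t_i=\|x-x_i\|$. The difference at step $k+1$ is at most

$$\sum_i\varphi_i(y)\big[t_i+\delta_u+\gamma\Phi(L(t_i+\delta_u))\big].$$

Since $p(L(t+\delta_u))\le L(p(t)+\delta_u)+(1-L)_+b$, each bracket is at most $G[p(t_i)+\delta_u+(1-L)_+b]+\gamma A$. Inequality (2) completes the induction. Finally, $1/H+(1-L)_+\le2/K$, so

$$\Phi(0)\le HG\Big(\delta_u+\frac{2b}K+\frac{\delta_x^2}{2b}\Big)=HG\delta_u+2S\delta_x.\qquad\blacksquare$$

## IV. Optimality Analysis

In this section and the next, set

$$\delta=\frac{\sqrt n\,N^{-1/n}}{100},\qquad \varepsilon=\frac{S\delta}{1000}.$$

The volume $v_n$ of the unit ball is at most $(2\pi e/n)^{n/2}$, so

$$Nv_n(3\delta)^n\le8^{-n}.\tag{3}$$

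We compare two problems, one with peaks in its reward and one with valleys. With only $N$ parameters, a projection loses part of the contrast between a peak and a valley at most positions. Random jumps between many positions then make the loss recur at every step.

### A. The loss in one projection

*Lemma 1 (Loss of contrast):* Let $g\in\mathcal B$, let $\Gamma^+,\Gamma^-$ be bounded Lipschitz functions on $\mathbb R^n$, and put

$$D(v)=\sup_y|\Gamma^+(y+v)-\Gamma^-(y)|.$$

If $a$ is uniform on a Borel set $\Omega\subset X$ of volume at least $2^{-n}$, then for every $v$,

$$\mathbb E\big\|P(g+\Gamma^+(\cdot-a+v))-P(g+\Gamma^-(\cdot-a))\big\|_\infty\le\frac{D(v)}2+\sup_{\|z\|\ge\delta}\frac{D(v+z)+D(v-z)}4 .$$

*Proof:* Denote the two parameter vectors by $p^+(a)$ and $p^-(a)$, and their distance by $q(a)$. Non-expansiveness gives

$$\|p^+(a)-p^-(a')\|_\infty\le D(v+a'-a).$$

In particular, $q(a)\le D(v)$.

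Label each $a$ by a coordinate $i$ and a sign $s$ such that $q(a)=s[p_i^+(a)-p_i^-(a)]$. If $a$ and $a'=a+z$ have the same label, then

$$q(a)+q(a')=s[p_i^+(a)-p_i^-(a')]+s[p_i^+(a')-p_i^-(a)]\le D(v+z)+D(v-z).$$

Let $\widetilde D=\frac12\sup_{\|z\|\ge\delta}[D(v+z)+D(v-z)]$. Two points of $\{q>\widetilde D\}$ with the same label must be less than $\delta$ apart. This set is therefore covered by $2N$ balls of radius $\delta$. By (3), it occupies at most half of $\Omega$. Hence $\mathbb Eq\le(D(v)+\widetilde D)/2$. ■

### B. Two hard problems

Until the end of the proof of Proposition 2, suppose for contradiction that

$$\text{the error is at most }\varepsilon\text{ on every action-independent problem.}\tag{4}$$

Any 1-Lipschitz $g$ is the value function of the problem $f\equiv0$, $\rho=g-\gamma g(0)$. In (1), both $V$ and $W$ are then within $\varepsilon$ of $g$, so $\|\Pi g-g\|_\infty\le2\varepsilon$. Consequently,

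$$\|\Pi(g+b)-g\|_\infty\le\|b\|_\infty+2\varepsilon\qquad(b\in\mathcal B).\tag{5}$$

Choose $k_0$ with $\sum_{k=0}^{k_0}(\gamma L)^k\ge3G/4$, and define

$$\ell=\frac{\sqrt K\,\delta}{17},\quad r=128\varepsilon+\ell+\delta,\quad R=2^{k_0}r,\quad \sigma=\frac{\varepsilon}{\sqrt n\,HG},\quad B=HR+2\varepsilon .$$

Each is $\delta$ times a constant depending only on $n,\gamma,L$. Constants in $O(\cdot)$ have the same dependence. The nondecreasing function

$$\omega(t)=\sum_{k\ge0}\gamma^k\min\{L^kt,R\}$$

satisfies $\omega\le HR$, and $\omega(t)\ge3Gt/4$ for $0\le t\le r$.

Divide $X$ into $J$ equal cubic tiles of side $\Delta$. The number $J$ will be fixed first. Then $N$ will be taken large, so that all the lengths above are much smaller than $\Delta$. In tile $w$, let $C_w$ and $\Omega_w$ be the concentric cubes of sides $\Delta/2$ and $\Delta/4$. The union $\Omega$ of the $\Omega_w$ has volume $2^{-n}$.

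A *configuration* consists of centers $a_w\in\Omega_w$ and heights $c_w\in[0,\Delta/8]$. Let $\bar c$ be the mean height, and put

$$g(x)=\sum_wc_w\Big(1-\frac4\Delta\operatorname{dist}(x,C_w)\Big)_+,\qquad d(x)=\min\Big\{R,\min_w\|x-a_w\|\Big\}.$$

The $w$th summand of $g$ vanishes outside tile $w$. Thus $g=c_w$ on $C_w$, and $g$ is 1-Lipschitz as long as all $|c_w|\le\Delta/4$. Define two problems by

$$f(x,\xi)=a_w+L\,d(x)\,\mathbf e+\zeta,\qquad \rho^\pm=g-\gamma\bar c\pm(R-d).$$

Here $\xi=(w,\mathbf e,\zeta)$ has independent components, uniform on the tiles, the unit sphere, and $[-\sigma,\sigma]^n$, respectively. The next state lies in $C_w$, and $f$ is $L$-Lipschitz. Every point has a neighborhood on which $g$ or $d$ is constant, so $\rho^\pm$ are 1-Lipschitz.

Along a trajectory, $d(x_{k+1})=\min\{R,\|Ld(x_k)\mathbf e+\zeta\|\}$. Therefore $d(x_k)$ differs from $\min\{L^kd(x_0),R\}$ by at most $\sqrt n\,\sigma\sum_{j<k}L^j$. Also $\mathbb Eg(x_k)=\bar c$ for $k\ge1$. Summing the rewards shows that the two true value functions are within $\varepsilon$ of $g\pm(HR-\omega\circ d)$.

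For a bounded Borel function $\psi$ on $[0,R]$, define

$$\mathcal A\psi(t)=\mathbb E\,[\Pi(g+\psi\circ d)-g](a_w+Lt\mathbf e+\zeta).$$

The dynamics depend on $x$ only through $d(x)$. Hence the functions $W$ in (1) have the form $g+\psi^\pm\circ d$. By (1) and (4),

$$\psi^\pm(t)=\pm(R-t)+\gamma\mathcal A\psi^\pm(t),\qquad |\psi^\pm(t)\mp(HR-\omega(t))|\le2\varepsilon.\tag{6}$$

To apply Lemma 1, we replace the many fixed centers by one random center. Put $\Gamma_\psi(y)=\psi(\min\{\|y\|,R\})$ and

$$\Pi_a\Gamma(y)=[\Pi(g+\Gamma(\cdot-a))-g](a+y),\qquad \bar{\mathcal A}\psi(t)=\mathbb E\,\Pi_a\Gamma_\psi(Lt\mathbf e+\zeta),$$

where $a$ is uniform on $\Omega$ and independent of $\mathbf e,\zeta$. We use $\bar{\mathcal A}$ only for Lipschitz $\psi$. The integrands are then measurable, because $[F\theta](x)$ is continuous in $\theta$ and Borel in $x$.

Both $\mathcal A$ and $\bar{\mathcal A}$ are non-expansions. If $\|\psi\|_\infty\le B$, their integrands are bounded by $B+2\varepsilon$, by (5). Translating the density of $\zeta$ by $z$ changes it by at most $\sqrt n\|z\|/\sigma$ in $L^1$. Their outputs are therefore Lipschitz with constant $\Lambda-1$, where

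$$\Lambda=1+2\sqrt n\,(B+2\varepsilon)/\sigma$$

does not depend on $N$ or $J$. Let $\mathcal K$ be the set of $\Lambda$-Lipschitz functions on $[0,R]$ bounded by $B$. By (6), $\psi^\pm\in\mathcal K$ for every configuration.

The next lemma explains the heights $c_w$: for random heights, a non-expansion satisfying (5) treats the tiles almost independently.

*Lemma 2 (Averaging):* There are $J$ and $N_0$, depending only on $n,\gamma,L$, such that if $N\ge N_0$ and (4) holds, some configuration satisfies

$$\|\mathcal A\psi-\bar{\mathcal A}\psi\|_\infty\le\ell/24\quad\text{for all }\psi\in\mathcal K.$$

*Proof:* Draw all centers and heights independently and uniformly. Fix $\psi\in\mathcal K$ and $t\in[0,R]$.

First condition on the centers and on all heights except $c_w$, and fix $x\in C_w$. Write $g^s$ for $g$ with $c_w=s$. The functions $b=\Gamma_\psi(\cdot-a_w)$ and $b'=\psi\circ d$ agree on tile $w$ and differ by at most $2B$ elsewhere. On the other hand, $g^{s\pm2B}-g^s$ vanishes outside that tile and is bounded by $2B$. Hence both $g^s+b$ and $g^s+b'$ are within $2B$ of each of $g^{s\pm2B}+b$.

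Let $\nu(s)=[\Pi(g^s+b)](x)-s$. By non-expansiveness, both $\nu(s)$ and $[\Pi(g^s+b')](x)-s$ lie in the interval

$$[\nu(s+2B),\ \nu(s-2B)].$$

By (5), $|\nu|\le B+2\varepsilon$ on $[-\Delta/4,\Delta/4]$. The mean length of the interval over $s\in[0,\Delta/8]$ is therefore

$$\frac8\Delta\Big(\int_{-2B}^{2B}\nu-\int_{\Delta/8-2B}^{\Delta/8+2B}\nu\Big)=O(\delta^2/\Delta).$$

Put $Z_w=\mathbb E_{\mathbf e,\zeta}\Pi_{a_w}\Gamma_\psi(Lt\mathbf e+\zeta)$. Taking $x=a_w+Lt\mathbf e+\zeta$ and averaging gives

$$\mathbb E\Big|\mathcal A\psi(t)-\frac1J\sum_wZ_w\Big|=O(\delta^2/\Delta).$$

Given the heights, the $Z_w$ are independent and $O(\delta)$, and their average has expectation $\bar{\mathcal A}\psi(t)$. Bounding its variance, we obtain

$$\mathbb E|\mathcal A\psi(t)-\bar{\mathcal A}\psi(t)|=O(\delta/\sqrt J+\delta^2/\Delta).\tag{7}$$

Choose a finite $\ell/200$-net of $\mathcal K$ and a finite $\ell/(200\Lambda)$-net of $[0,R]$. After rescaling by $\delta$, these sets and tolerances are independent of $N$ and $J$, and so are the sizes of the nets. For $J$ large and then $N$ large, the sum of (7) over both nets is at most $\ell/200$. Some configuration thus has all these discrepancies at most $\ell/200$. Non-expansiveness in $\psi$ and Lipschitz continuity in $t$ give the bound $5\ell/200$ everywhere. ■

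### C. Accumulation of the loss

We measure the loss with the convex Huber function

$$h(v)=\|v\|+\lambda(\|v\|),\qquad \lambda(t)=\frac{(\ell-t)_+^2}{2\ell},$$

and its scaled truncation $\chi=\frac G2\min\{h,r\}$.

*Lemma 3 (Curvature):* If $\|v\|\le64\varepsilon$ and $\|z\|\ge\delta$, then

$$\chi(v+z)+\chi(v-z)-2\chi(v)\ge\frac{8G\ell}K\,\mathbf 1_{\{\|v\|\le\ell\}}.$$

*Proof:* Since $\delta^2=289\ell^2/K$ and $K\ge1$,

$$\delta\ge\sqrt{\ell^2+\delta^2}-\ell\ge16\ell/K.$$

If $h(v+z)$ or $h(v-z)$ exceeds $r$, the left side of the claim is at least $\frac G2(r-2h(v))\ge G\delta/2$, which suffices. Otherwise there is no truncation, and convexity settles the case $\|v\|>\ell$.

For $\|v\|\le\ell$, choose the sign of $z$ so that $\langle v,z\rangle\le0$. Then $\|v+z\|^2\le\ell^2+\|z\|^2$. Since $2\ell h(y)=\ell^2+\|y\|^2-(\|y\|-\ell)_+^2$,

$$h(v+z)-h(v)-\frac{\langle v,z\rangle}\ell=\frac{\|z\|^2-(\|v+z\|-\ell)_+^2}{2\ell}\ge\sqrt{\ell^2+\|z\|^2}-\ell.$$

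The corresponding expression for $-z$ is nonnegative by convexity. Add the two. ■

*Proposition 2 (Main result):* Under Assumption 1, there is $N_0=N_0(n,\gamma,L)$ with the following property. For $N\ge N_0$, every scheme satisfying Assumption 2 has error greater than

$$10^{-5}\,S\sqrt n\,N^{-1/n}$$

on some action-independent, possibly stochastic, problem.

*Proof:* Suppose (4) holds, and take the configuration of Lemma 2. Let $\Gamma^\pm=\Gamma_{\psi^\pm}$ and

$$\Psi(y,y')=\Gamma^+(y')-\Gamma^-(y)+\chi(y'-y)-2HR.$$

*Location of the maximum.* Put $\tau=\min\{\|y\|+\|y'\|,r\}$. Then $\chi(y'-y)\le G\tau/2+G\ell/4$. By (6) and the lower bound on $\omega$,

$$\Psi(y,y')\le4\varepsilon+G\ell/4-G\tau/4,\qquad \Psi(0,0)\ge G\ell/4-4\varepsilon.$$

Thus $\Psi$ attains its maximum $\mu$ at a pair with $\|y\|+\|y'\|\le32\varepsilon$, and

$$\mu\ge G\ell/4-4\varepsilon.\tag{8}$$

The function $D$ of Lemma 1 satisfies

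$$D\le2HR+\mu-\chi.\tag{9}$$

For positive differences $\Gamma^+-\Gamma^-$, this is the definition of $\mu$. Negative differences are at least $-4\varepsilon$ by (6). The right side of (9) is at least $HR-4\varepsilon\ge4\varepsilon$, because $\chi\le Gr/2\le\omega(r)\le HR$.

*One update at the maximum.* Let $(y,y')$ be the maximizing pair, $v=y'-y$, and $t=\|v\|$. Let $\mathsf O$ be a uniformly random orthogonal matrix, and put $p=L\mathsf Oy+\zeta$ and $v'=L\mathsf Ov$. Since $\mathsf Oy$ has the law of $\|y\|\mathbf e$, and likewise for $y'$,

$$\bar{\mathcal A}\psi^+(\|y'\|)-\bar{\mathcal A}\psi^-(\|y\|)=\mathbb E\big[\Pi_a\Gamma^+(p+v')-\Pi_a\Gamma^-(p)\big].$$

Replace $a$ by $a-v'$ in the first term. Its conditional law changes by $O(\delta/\Delta)$ in total variation. The expectation therefore changes by $O(\delta^2/\Delta)$, which is at most $\ell/24$ for large $N$.

Both terms are now evaluated at the same state $a+p$. Because $F$ is a non-expansion, their difference is at most the parameter distance in Lemma 1, with shift $v'$. Since $\|v'\|=Lt\le64\varepsilon$, Lemmas 1 and 3 and (9) bound its expectation by

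$$2HR+\mu-\chi(Lv)-\frac{2G\ell}K\mathbf 1_{\{Lt\le\ell\}}.$$

Now subtract the two fixed-point equations in (6). The rewards contribute at most $2R-t$. The shift of $a$ and two uses of Lemma 2 contribute at most $\ell/8$. Using $2R+2\gamma HR=2HR$ and $2\gamma\ge1$, we get

$$\frac\mu H\le\chi(v)-\gamma\chi(Lv)-t-\frac{G\ell}K\mathbf 1_{\{Lt\le\ell\}}+\frac\ell8 .\tag{10}$$

Neither $\chi(v)$ nor $\chi(Lv)$ is truncated, so

$$\chi(v)-\gamma\chi(Lv)-t=-\frac t2+\frac G2[\lambda(t)-\gamma\lambda(Lt)].$$

*Two cases.* Suppose $Lt\le\ell$. The function $\lambda$ is nonincreasing, 1-Lipschitz, and at most $\ell/2$. Also $Lt-t\le(1-\gamma)Lt\le\ell/H$. Hence $\lambda(t)-\gamma\lambda(Lt)\le3\ell/(2H)$, and the right side of (10) is at most

$$-\frac{G\ell}{4K}+\frac\ell8\le-\frac\ell8.$$

Suppose instead $Lt>\ell$. Then $t>\gamma\ell\ge\ell/2$, so $\lambda(t)\le\ell/(2H^2)\le\ell/(4H)$. The right side of (10) is at most $G\ell/(8H)-\ell/8$.

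In both cases $\mu\le(G-H)\ell/8$. With (8), this gives

$$\varepsilon\ge\frac{(G+H)\ell}{32}\ge\frac{S\delta}{544},$$

contradicting $\varepsilon=S\delta/1000$. ■

### D. The optimal order

*Corollary 1:* Under Assumption 1, let $N$ and $M$ be sufficiently large in terms of $n,m,\gamma,L$, and put

$$\mathcal E=S\sqrt n\,N^{-1/n}+HG\sqrt m\,M^{-1/m}.$$

Over all problems, including stochastic ones, every scheme satisfying Assumption 2 has worst-case error at least $5\cdot10^{-6}\mathcal E$. A triangular partition with at most $N$ cores and $M$ actions has worst-case error at most $3\mathcal E$.

*Proof:* Uniform grids achieve $\delta_x=\sqrt n/(\lfloor N^{1/n}\rfloor-1)$ and $\delta_u=\sqrt m/\lfloor M^{1/m}\rfloor$. Proposition 1 gives the upper bound.

For the lower bound, it remains to treat the actions. Let $s$ be the first coordinate of $x$. For $\alpha\in\{0,1\}$, consider the deterministic problem

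$$\rho(x,u)=s+\alpha\operatorname{dist}(u,U_0),\qquad f(x,u)=(\operatorname{clip}(L\rho(x,u)),0,\dots,0),$$

where clip is the projection onto $[-1,1]$. The two problems agree on $U_0$, so they have the same $\widehat Q$.

For $\alpha=0$, $Q^*(0,\cdot)=0$. For $\alpha=1$, repeat an action farthest from $U_0$, starting at the origin. The return is nondecreasing in $\delta_u$. As $\delta_u\to0$, its ratio to $\delta_u$ tends to $\sum_k\gamma^k\sum_{j=0}^kL^j=HG$. Comparing volumes gives $\delta_u\ge0.48\sqrt m\,M^{-1/m}$. For large $M$, one of the two problems therefore has error at least $HG\sqrt m\,M^{-1/m}/5$. Combine this with Proposition 2. ■

## V. Fuzzy Partitions on Deterministic Problems

For fuzzy partitions, linearity allows the random jumps to be replaced by a trajectory chosen in advance. This gives the lower bound in the deterministic setting of [1]. We use Kirszbraun's theorem [14]: an $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.

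*Proposition 3 (Deterministic lower bound):* Under Assumption 1, for $N$ sufficiently large in terms of $n,\gamma,L$, fuzzy Q-iteration with any $N$ cores and membership functions has error greater than $10^{-5}S\sqrt n\,N^{-1/n}$ on some deterministic problem.

*Proof:* Suppose the error is at most $\varepsilon$ on all deterministic problems. For an action-independent one, (1) has the Markov chain interpretation [3]

$$V(y)=\mathbb E\sum_k\gamma^k\rho(Z_k),\tag{11}$$

where $Y_0=y$, $Z_k=x_i$ with probability $\varphi_i(Y_k)$, and $Y_{k+1}=f(Z_k)$. Taking $f\equiv y$ and $\rho(x)=\|x-y\|$ shows that

$$\sum_i\varphi_i(y)\|x_i-y\|\le\varepsilon\quad\text{for all }y.\tag{12}$$

Let $s_k^2=\sum_{j=0}^kL^{2j}$. Cauchy–Schwarz gives

$$s_k\ge G^{-1/2}\sum_{j=0}^k(\gamma L^2)^j,\qquad s_k\ge H^{-1/2}\sum_{j=0}^kL^j\gamma^{k-j}.$$

The discounted sums of these right sides are at least $HG/(2\sqrt G)$ and $HG/(2\sqrt H)$. We can therefore fix $T$ with $\sum_{k<T}\gamma^ks_k\ge S/4$.

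*The problem.* Let $b_k=\frac14(L/4)^k(1,0,\dots,0)$ for $0\le k\le T$. Draw $z$ uniformly from $[-1/2,1/2]^n$. Given $z$, draw the $a_k$ independently and uniformly from the cubes $I_k=z+b_k+[0,\beta)^n$. For a radius $\kappa\le\beta$, set

$$f(a_k+v)=a_{\min\{k+1,T\}}+Lv\quad(\|v\|\le\kappa),\qquad \rho(x)=\min_k\|x-a_k\|.$$

Points in balls $j\ne k$ are at least $\|b_j-b_k\|-O(\beta)$ apart. Their images are at most $\frac L4\|b_j-b_k\|+O(\beta)$ apart. Fix $\beta$ so small that the balls are disjoint, they and their images lie in $X$, and $f$ is $L$-Lipschitz on their union. Extend $f$ by Kirszbraun's theorem and project its values onto $X$. Every outcome is a deterministic problem with $V^*(a_0)=0$. Take $\kappa=\beta/(512nT)$.

*Independent rounding errors.* Define an auxiliary chain for $k<T$, starting with $d_{-1}=0$. Let $Y_k$ be $a_k+Ld_{k-1}$, reduced modulo $\beta\mathbb Z^n$ into $I_k$. Draw $Z_k$ with the weights $\varphi_i(Y_k)$, and put

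$$\eta_k=Z_k-Y_k,\qquad d_k=Ld_{k-1}+\eta_k.$$

Given $z$ and the past, $Y_k$ is uniform on $I_k$. Hence the $\eta_k$ are independent given $z$.

Let $\mathcal G$ be the event that, for all $k<T$, $\|d_k\|\le\kappa$ and $a_k$ is more than $2\kappa$ from the boundary of $I_k$. By (12), $\mathbb E\|d_k\|\le2^{k+1}\varepsilon$. Thus, for large $N$,

$$\Pr(\mathcal G^c)\le4nT\kappa/\beta+O(\varepsilon)\le1/64.$$

Until a condition of $\mathcal G$ fails, the auxiliary chain follows the chain in (11) from $a_0$, with $Z_k=a_k+d_k$. Since $\rho\ge0$ and $V(a_0)\le\varepsilon$ for every outcome,

$$\varepsilon\ge\sum_{k<T}\gamma^k\,\mathbb E[\mathbf 1_{\mathcal G}\|d_k\|].\tag{13}$$

*Spreading.* Let primes denote an independent copy, given $z$. Suppose $\|\eta'_j\|\le\beta/2$ and $\|\eta_j-\eta_j'\|<\delta\le\beta/2$. Then $Y_j+\eta'_j$ is within $\delta$ of a core in the cube of side $3\beta$ concentric with $I_j$. Averaged over $z$, this cube contains at most $N(3\beta)^n$ cores. By (3) and (12), for large $N$,

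$$\Pr(\|\eta_j-\eta'_j\|<\delta)\le2\varepsilon/\beta+Nv_n(3\delta)^n\le1/4.$$

Fix $k$ and put $w_j=L^{k-j}(\eta_j-\eta_j')$ for $j\le k$. Apply Markov's inequality to $\sum_jL^{2(k-j)}\mathbf 1_{\{\|\eta_j-\eta'_j\|<\delta\}}$. With probability at least $1/2$, it gives $\sum_j\|w_j\|^2\ge\delta^2s_k^2/2$.

Independent random signs do not change the joint law of the $w_j$. For fixed vectors, the signed sum $\Sigma$ satisfies

$$\mathbb E\|\Sigma\|^2=\sum_j\|w_j\|^2,\qquad \mathbb E\|\Sigma\|^4\le3\Big(\sum_j\|w_j\|^2\Big)^2.$$

By the Paley–Zygmund inequality, $\|\Sigma\|^2$ is at least a quarter of its mean with probability at least $3/16$. Hence $\Pr(\|d_k-d_k'\|\ge\delta s_k/3)\ge3/32$, and so $\Pr(\|d_k\|\ge\delta s_k/6)\ge3/64$. Subtracting $\Pr(\mathcal G^c)$ and using (13),

$$\varepsilon\ge\frac1{32}\cdot\frac\delta6\cdot\frac S4=\frac{S\delta}{768},$$

a contradiction. ■

The action example in Corollary 1 is also deterministic. Thus, among fuzzy partitions, that corollary holds with only deterministic problems allowed.

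## VI. Example

The diffusion can be computed explicitly for $n=1$ and $L=1$. Take a uniform triangular partition with spacing $2\delta_x$ and a core at zero. Let

$$f(x)=\operatorname{clip}(\delta_x-x),\qquad \rho(x)=|x-\delta_x/2|.$$

The true trajectory from $\delta_x$ has period two and return $H\delta_x/2$. Away from the boundary, $f$ sends every core to the midpoint of a cell. Until the boundary is reached, the chain in (11) therefore satisfies $\rho(Z_k)\ge\delta_x(|\Sigma_{k+1}|-1/2)$, where $\Sigma_k$ is a simple random walk from zero.

Since $\mathbb E|\Sigma_{k+1}|=\sum_{j\le k}\Pr(\Sigma_j=0)$ and $\sum_j\gamma^j\Pr(\Sigma_j=0)=(1-\gamma^2)^{-1/2}$,

$$\liminf_{\delta_x\to0}\frac{\|\widehat Q-Q^*\|_\infty}{\delta_x}\ge\frac H{\sqrt{1-\gamma^2}}-H .$$

As $\gamma\to1$, the right side is asymptotic to $S/\sqrt2$, compared with $2S$ in Proposition 1.

The proof of Proposition 1 applies to any rectangular state space. For the constants of the experiment in [1], namely $n=2$, $\gamma=0.95$, and $L=1.0001$, it lowers the coefficient of $\delta_x$ from about $6400$ to about $180$, per unit Lipschitz constant of the reward.

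## VII. Conclusions and Future Work

We determined, up to absolute constants, the best asymptotic accuracy of Q-iteration with a non-expansive approximator applied separately to each discrete action, over the stochastic problems of Assumption 1. Triangular partitions attain it. The horizon dependence of the state term in [1] improves by the factor $\sqrt K$, and no such approximator improves it further. Among fuzzy partitions, this remains true on deterministic problems.

Three questions are left open. The first is whether nonlinear non-expansions can do better when only deterministic problems are allowed. The second is how large $N$ must be: our thresholds are very large, and we have not optimized them or the constants. The third concerns projections such as least squares, which generally violate Assumption 2 and are not covered by our lower bounds.
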